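# THE LIMIT SHAPE OF THE ELIMINATION METHOD FOR A SPARSE SOS REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract** The elimination method (EEM) of Waki and Muramatsu deletes monomials from a weighted sum of squares (SOS) problem by inspecting signs. We determine what it leaves when the polynomials are fixed and the relaxation order $r$ tends to infinity. If the target polynomial is nonzero and has an SOS representation, then the surviving exponents in $n$ variables agree, up to $o(r^n)$ exceptions, with the initial exponents lying in an explicit polyhedral cone. The cone depends only on the Newton polytopes of the constraints and on the signs at their vertices. Under the same assumption, any sequence of facial reduction steps with certificates of factor width $o(r)$ keeps all but $o(r^n)$ of these monomials, provided that it starts from the monomial basis and retains unaffected basis elements. For every $n\ge2$, this fails for width $r+1$. For Lasserre's relaxation of a polynomial optimization problem, the results hold with no assumption on the objective function.

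**Keywords:** Semidefinite programming, polynomial optimization, partial facial reduction, factor width, Newton polytope

## 1. Introduction

A standard way to certify that a polynomial $f$ is nonnegative wherever $f_1,\dots,f_m$ are nonnegative is to find an *SOS representation*

$$f=\sigma_1f_1+\dots+\sigma_mf_m,\qquad \sigma_j \text{ a sum of squares}. \tag{1.1}$$

Once the degrees are bounded by $2r$, this is a semidefinite programming (SDP) problem. Each of its $m$ blocks has about $r^n/n!$ rows, indexed by monomials.

Many of these rows may be unnecessary. Kojima *et al.* [7] gave a procedure for deleting them when $m=1$ and $f_1=1$. Waki and Muramatsu [13] extended it to (1.1), named the extension EEM, and showed that its steps are facial reduction steps with diagonal certificates. Permenter and Parrilo [11] later proposed partial facial reduction with certificates of factor width $k$. It requires linear programming for $k=1$, second-order cone programming for $k=2$, and SDP with $k\times k$ blocks in general.

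This paper asks what proportion of the monomials EEM leaves at high order, and whether those more expensive methods can leave a smaller proportion.

The closest earlier results are sufficient conditions for degree bounds. Theorem 5.2 of [13] shows that raising the order is useless when the leading terms satisfy a sign condition. Netzer [10] obtained degree bounds from weighted gradings and term orders, treating the parity classes of degrees separately. Blekherman *et al.* [1] studied the stabilization of tropicalized pseudo-moment cones for binomial constraints. On the side of facial reduction, Hu and Xu [5] exhibited binary programs on which factor-width searches miss a dense certificate, and Hu *et al.* [4] compared such searches with polyhedral methods for binary programs. To our knowledge, neither of our questions has been treated.

Our first contribution is an exact answer for EEM. We define a rational polyhedral cone $K$ by a finite recursion on the faces of the Newton polytopes of $f_1,\dots,f_m$. For every nonzero $f$ that has a representation (1.1), the proportion of monomials left in each block tends to the proportion of the standard simplex occupied by $K$.

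Our second contribution is that, for the same $f$, partial facial reduction of width $o(r)$ cannot lower this proportion, however many steps it takes. The convention on bases is given in subsection 2.2. Thus, to leading order, using the magnitudes of the coefficients and solving these auxiliary conic programs gains nothing over EEM. The condition $o(r)$ is sharp for $n\ge2$.

The proof that EEM removes almost everything outside $K$ iterates the arguments of [10, Section 4] and [13, Appendix D]. The main work is the converse, which has two ingredients. One is an analogue, for signs at vertices, of the Bröcker–Prestel local–global principle [12]. We prove it by adapting the gluing idea of Einsiedler *et al.* [3]. The other is a multiplier lemma of Pólya type whose degree is linear in $k$. We derive it from Nazarov's form of Turán's lemma [9].

Section 2 describes the two kinds of reduction, and Section 3 states the main theorem. Section 4 applies it to polynomial optimization problems (POPs) and shows its sharpness. Section 5 proves the converse from two lemmas, and Section 6 contains concluding remarks. The remaining proofs are in the appendices.

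### 1.1. Notation and symbols

We write $|u|=\sum_i|u_i|$, and $\|u\|$ for the Euclidean norm. Let $\mathbb N^n_r=\{\alpha\in\mathbb N^n\mid|\alpha|\le r\}$ and $\Delta=\{u\in\mathbb R^n_+\mid |u|\le1\}$. Sums of sets are Minkowski sums.

$\mathbb R[x^{\pm}]$ is the ring of Laurent polynomials in $x_1,\dots,x_n$. The Newton polytope of $p\in\mathbb R[x^\pm]$ is the convex hull of its support. For $w\in\mathbb R^n$, $\deg_wp$ is the maximum of $w\cdot\alpha$ over the support, with $\deg_w0=-\infty$. The initial form $\mathrm{in}_wp$ is the sum of the terms attaining this maximum. For a list $A$ of Laurent polynomials, $\mathrm{in}_wA$ is the list of initial forms.

A *generic normal* of a rational subspace $V$ is a vector $w\in V^\perp$ with $\{\alpha\in\mathbb Z^n\mid w\cdot\alpha=0\}=V\cap\mathbb Z^n$. One exists because $V^\perp$ is not a countable union of proper subspaces.

In all asymptotic statements, the polynomials are fixed and $r\to\infty$.

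## 2. On Our Problem and Two Kinds of Reduction

### 2.1. Our problem and EEM

Let $f,f_1,\dots,f_m\in\mathbb R[x]$ be nonzero, with supports $F,F_1,\dots,F_m$. Put $r_j=r-\lceil\deg(f_j)/2\rceil$. The problem of order $r$ is to find (1.1) with each $\sigma_j$ a sum of squares of polynomials of degree at most $r_j$.

A *family* is a tuple $G=(G_1,\dots,G_m)$ of finite subsets of $\mathbb Z^n$. It is nonempty if some $G_j$ is nonempty.

**Definition 2.1** An exponent $\delta\in\bigcup_j(F_j+G_j+G_j)$ is *exposed* in $G$ if every expression $\delta=\gamma+\alpha+\beta$ with $\gamma\in F_j$ and $\alpha,\beta\in G_j$, for any $j$, has $\alpha=\beta$, and the coefficients $(f_j)_\gamma$ of all these expressions have the same sign.

EEM [13, Algorithm 3.1] starts from $G_j=\mathbb N^n_{r_j}$. While some $\delta\notin F$ is exposed, it deletes from each $G_j$ the elements $\alpha$ with $\delta-2\alpha\in F_j$. We denote its output by $G^*(r)$. Every exponent exposed in $G^*(r)$ belongs to $F$. Our proofs apply to any order of the deletions.

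### 2.2. Reductions of width $k$

A symmetric matrix has *factor width at most $k$* if it is a sum of matrices $vv^T$ in which each $v$ has at most $k$ nonzero entries [2]. This property passes to principal submatrices and is preserved by diagonal congruence.

**Definition 2.2** A *reduction of width $k$* starts from the bases $B_j=\{x^\alpha\mid\alpha\in\mathbb N^n_{r_j}\}$ and repeats the following two steps any number of times.

**Step 1** Choose a linear functional $L$ on $\mathbb R[x]$ with $L(f)=0$ such that each matrix $(L(f_jpq))_{p,q\in B_j}$ has factor width at most $k$.

**Step 2** Replace $B_j$ by a basis of the kernel of the form $(p,q)\mapsto L(f_jpq)$ on $\operatorname{span}B_j$. The new basis contains every element of the old one that lies in the kernel, and is otherwise arbitrary.

This is the partial facial reduction of [11], together with a convention on bases. Some convention is needed because factor width depends on the basis; compare [6, Remark 2].

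**Remark 2.3** We use two facts about these reductions.

1. Fix a representation of order $r$, and let $b^2$ be one of the squares in $\sigma_j$. Then $b$ lies in the $j$th kernel at every iteration. Indeed, by induction, $0=L(f)$ is a sum of nonnegative terms, one of which is $L(f_jb^2)$.
2. EEM is a reduction of width 1 [13, Theorem 6.2]. One takes $L(p)$ to be plus or minus the coefficient of $x^\delta$ in $p$.

Let $\Omega_j(r,k)$ be the set of $\alpha$ such that $x^\alpha$ stays in $B_j$ throughout *every* reduction of width $k$ at order $r$. By Remark 2.3, $\Omega_j(r,k)\subseteq G_j^*(r)$.

## 3. The Limit Shape of EEM

Let $A$ be a finite list of nonzero Laurent polynomials. Let $V(A)$ be the real span of all differences of two exponents of the same member, and put $\Lambda(A)=V(A)\cap\mathbb Z^n$. The support of each member lies in one coset of $\Lambda(A)+2\mathbb Z^n$. Grouping the members by this coset divides $A$ into sublists, which we call its *parts*.

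**Definition 3.1** We define *rigid* lists by recursion on $\dim V(A)$.

1. If $V(A)=\{0\}$, all members are single terms. Then $A$ is rigid if, within each part, the coefficients have the same sign.
2. If $V(A)\ne\{0\}$, then $A$ is rigid if for each part $A'$ there exists $w\notin V(A)^\perp$ such that $\mathrm{in}_wA'$ is rigid.

The recursion ends because $V(\mathrm{in}_wA')\subseteq V(A)\cap w^\perp$. Different parts may use different vectors $w$.

For $A=(f_1,\dots,f_m)$, we define

$$W=\{w\in\mathbb R^n\mid \mathrm{in}_wA\text{ is rigid}\},\qquad K=\{u\in\mathbb R^n_+\mid w\cdot u\le0\ \ (\forall w\in W)\},$$

and $\kappa=\operatorname{vol}(K\cap\Delta)/\operatorname{vol}(\Delta)$.

The list $\mathrm{in}_wA$ is constant on each relatively open cone of the normal fan of $\operatorname{conv}(F_1+\dots+F_m)$. Hence $W$ is a finite union of such cones, $K$ is a rational polyhedral cone, and $\kappa$ is rational. All three can be computed from the Newton polytopes of the $f_j$ and the signs at their vertices.

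**Theorem 3.2** *Let $f,f_1,\dots,f_m$ be nonzero polynomials, and let $1\le j\le m$.*

*(i) For all $w\in W$ and $\alpha\in G^*_j(r)$,*

$$\deg_wf_j+2w\cdot\alpha\le\deg_wf. \tag{3.1}$$

*Moreover, $\#(G_j^*(r)\setminus K)=O(r^{n-1})$. If $K=\{0\}$, then $\#G_j^*(r)$ is bounded.*

*(ii) Assume that $f$ has a representation (1.1) of some order. Let $k(r)$ be positive integers with $k(r)/r\to0$. Then*

$$\#\big((K\cap\mathbb N^n_{r_j})\setminus\Omega_j(r,k(r))\big)=o(r^n).$$

*(iii) Under the assumptions of (ii),*

$$\lim_{r\to\infty}\frac{\#G^*_j(r)}{\#\mathbb N^n_{r_j}}=\lim_{r\to\infty}\frac{\#\Omega_j(r,k(r))}{\#\mathbb N^n_{r_j}}=\kappa .$$

Part (i) is proved in Appendix A and part (ii) in Section 5. Part (iii) follows from them, the inclusion $\Omega_j(r,k)\subseteq G_j^*(r)$, and the count $\#(K\cap\mathbb N^n_{r_j})=\operatorname{vol}(K\cap\Delta)r^n+o(r^n)$.

The following example shows why the division into parts is needed.

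**Example 3.3** Let $A=(1,\ 1-x^2,\ 1-x^2y^2,\ y,\ y(x^2y^2-4))$.

A list is never rigid if two of its members are single terms of opposite signs whose exponents are congruent modulo 2. In $\mathrm{in}_wA$, such a pair is $1,-x^2y^2$ if $w_1+w_2>0$. It is $y,-4y$ if $w_1+w_2<0$, and $1,-x^2$ if $w_1>0$. In particular, no vector in $W$ turns all members into single terms.

Up to scaling, the only nonzero vector left is $w=(-1,1)$. The parts of $\mathrm{in}_wA$ are $(1,1,1-x^2y^2)$ and $(y,\ y(x^2y^2-4))$. The vectors $(-1,-1)$ and $(1,1)$ turn them into the rigid lists $(1,1,1)$ and $(y,x^2y^3)$, respectively. Therefore $K=\{u\mid0\le u_2\le u_1\}$ and $\kappa=1/2$.

## 4. An Application to POPs and Specific Constraints

Let $f_1=1$. Lasserre's relaxation [8] for minimizing $f$ subject to $f_2,\dots,f_m\ge0$ maximizes $\lambda$ such that $f-\lambda$ has a representation of order $r$. Since $\lambda$ is free, EEM is run with $F\cup\{0\}$ in place of $F$ [13, Section 4]. Likewise, Step 1 of Definition 2.2 requires $L(f)=L(1)=0$.

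**Corollary 4.1** *For Lasserre's relaxation with nonzero constraint polynomials and an arbitrary objective polynomial, the counting statements of Theorem 3.2 hold for all positive integers $k(r)=o(r)$.*

*Proof:* Apply (i) to a polynomial with support $F\cup\{0\}$. Every reduction of the relaxation, including EEM, is also a reduction for the target polynomial $1=1^2f_1$. Apply (ii) to this target. $\square$

Assumption 5.1 of [13] says that the list of graded lexicographic leading terms is rigid. This list is $\mathrm{in}_wA$ for some $w$ with positive entries, so the assumption gives the extreme case $K=\{0\}$.

The other extreme occurs under the Archimedean condition, where $c-x_i^2$ has a representation for some $c>0$ and all $i$. Since $c^t-x_i^{2t}$ is the product of $c-x_i^2$ and a sum of squares, $1$ has a representation using $x_i^t$ in $\sigma_1$. EEM keeps this monomial at high order, and (3.1) with $f=1$ forces $w_i\le0$ on $W$. Thus $\kappa=1$, and the savings of EEM are of lower order.

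Every rational polyhedral cone between these extremes occurs.

**Example 4.2** Let $A=(1,1-x^{2u_1},\dots,1-x^{2u_\nu})$ with $u_i\in\mathbb N^n\setminus\{0\}$. If some $w\cdot u_i>0$, then $w\notin W$, as in Example 3.3. Otherwise the vector $(-1,\dots,-1)$ turns $\mathrm{in}_wA$ into $(1,\dots,1)$, so $w\in W$. Hence $K$ is the cone generated by $u_1,\dots,u_\nu$.

Next we show that the condition on the width is sharp.

**Proposition 4.3** *Let $n\ge2$, $f=f_1=1$ and $f_2=3x_1x_2-x_1^2-x_2^2$. Then $\kappa=1$, but some reduction of width $r+1$ ends with $B_1=\{1\}$ and $B_2=\emptyset$.*

*Proof:* The initial lists of $A$ are $(1,-x_1^2)$, $(1,-x_2^2)$ and $A$ itself. The first two are not rigid. Since $A$ has one part, it is not rigid either. Thus $W=\emptyset$ and $\kappa=1$.

Give $x^\alpha$ the multidegree $(\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_n)$. Both $f_j$ are homogeneous for this grading. Suppose that $B_1$ and $B_2$ consist of monomials, and let $d$ be the lexicographically largest multidegree of the polynomials $f_jx^{2\alpha}$ with $x^\alpha\in B_j$.

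If $d\ne0$, let $L(p)$ be the integral of the component of $p$ of multidegree $d$ over a ball on which $f_2>0$. Then $L(1)=0$. In each block, at most $r+1$ monomials attain $d$. The matrix in Step 1 is positive definite on these monomials and zero elsewhere. It therefore has factor width at most $r+1$, and Step 2 deletes exactly these monomials. Repeat until $d=0$. $\square$

Although $\kappa$ is computable, it is hard to estimate when $n$ is part of the input.

**Proposition 4.4** *It is NP-hard to distinguish lists with $\kappa=0$ from lists with $\kappa=1$.*

*Proof:* Take a 3-SAT formula in $z_1,\dots,z_p$, and use variables $x_0,\dots,x_p$. For each clause, add to $-1$ the term $x_i^2/x_0^2$ for each literal $z_i$ and the term $x_0^2/x_i^2$ for each literal $\neg z_i$. Clear denominators by an even monomial. Let $A$ consist of $1$ and these homogeneous polynomials.

All exponents are even, so every list in the recursion has one part and contains $1$. An iterated initial list is itself an initial list. Hence $A$ is rigid if and only if some $w$ turns every member into a single positive term, and such a $w$ exists whenever $W\ne\emptyset$. Reading $z_i$ as "$w_i>w_0$", we see that such a $w$ exists if and only if the formula is satisfiable. In that case $(1,\dots,1)\in W$ by homogeneity, and $\kappa=0$. Otherwise $W=\emptyset$ and $\kappa=1$. $\square$

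## 5. A Relationship between EEM and Reductions of Small Width

In this section, we prove Theorem 3.2 (ii). Let $\mathcal P$ be the set of nonzero Laurent polynomials such that every vertex of the Newton polytope lies in $2\mathbb Z^n$ and carries a positive coefficient. Equivalently, the initial form is a positive multiple of an even monomial for every $w$ with rationally independent entries. It follows that $\mathcal P$ contains all nonzero squares and is closed under sums, products and initial forms.

The first lemma turns interior points of $K$ into an identity.

**Lemma 5.1** *Let $u_1,\dots,u_\nu\in\mathbb Z^n$ be interior points of $K$. Then there exist $\sigma_j,\tau_j\in\mathcal P$ such that*

$$\Big(1-\sum_{i=1}^\nu x^{2u_i}\Big)\sum_{j=1}^m\tau_jf_j=\sum_{j=1}^m\sigma_jf_j .$$

Its proof is in Appendix B. Elements of $\mathcal P$ can take negative values, as $1-10x+x^2$ does. The second lemma says that, after a suitable multiplication, certificates of width $k$ cannot detect this.

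**Definition 5.2** Let $G\subseteq\mathbb Z^n$ be finite and nonempty. For a linear functional $\ell$ on $\mathbb R[x^\pm]$, put $M_G(\ell)=(\ell(x^{\alpha+\beta}))_{\alpha,\beta\in G}$. We call $\sigma$ *$k$-positive on $G$* if, whenever $M_G(\ell)$ has factor width at most $k$, we have $\ell(\sigma)\ge0$, with equality only if $M_G(\ell)=O$.

Suppose that $\sigma$ is $k$-positive on $G$ and $\tau$ is $k$-positive on $H$. A positive semidefinite matrix with zero diagonal is zero. Hence, for $c>0$ and $a\in\mathbb Z^n$,

$$\sigma+\tau\text{ is $k$-positive on }G\cup H,\qquad cx^{2a}\sigma\text{ is $k$-positive on }a+G. \tag{5.1}$$

**Lemma 5.3** *For each $\sigma\in\mathcal P$ there is a constant $D$ with the following property. For every $k\ge1$, there is a nonzero $\rho=\sum_{|a|\le Dk}\rho_ax^{2a}$ with all $\rho_a\ge0$ such that $\rho\sigma$ is $k$-positive on a subset of $\{\alpha\in\mathbb Z^n\mid|\alpha|\le Dk\}$.*

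Its proof is in Appendix C.

*Proof of Theorem 3.2 (ii):* The assertion is trivial if $\kappa=0$, so let $\kappa>0$. Write $k=k(r)$. Fix a representation of $f$ and take $r$ at least as large as its order. Since $f\ne0$, some nonzero square $b^2$ occurs in it. After renumbering, it occurs in the first block.

Fix an $n$-dimensional rational polyhedral cone $K'$ with $K'\setminus\{0\}\subseteq\operatorname{int}K$. By Gordan's lemma, the monoid $K'\cap\mathbb Z^n$ has finitely many nonzero generators $u_1,\dots,u_\nu$.

Take $\sigma_j,\tau_j$ from Lemma 5.1 and multiply them all by $(bf_1)^2$. Then multiply them all by the product of the $2m$ multipliers that Lemma 5.3 provides for them. Keeping the same names and putting $h=\sum_j\tau_jf_j$, we obtain

$$h=\sum_{i=1}^\nu x^{2u_i}h+\sum_{j=1}^m\sigma_jf_j,\qquad h=bf_1h'\quad(h'\in\mathbb R[x^\pm]). \tag{5.2}$$

By (5.1), $\sigma_j$ and $\tau_j$ are $k$-positive on nonempty sets $S_j$ and $U_j$, respectively. These sets and the support of $h'$ lie in $\{|\alpha|\le Dk\}$, where $D$ is independent of $k$ and $r$. We may assume that $D\ge|u_i|$ and $D\ge\deg f_j$ for all $i,j$.

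Choose $u_0\in\mathbb Z^n$ such that $u_0+z\in K'$ for all $z\in\mathbb R^n$ with $|z|\le2D$. Put $a=ku_0$, so that $a+z\in K'$ whenever $|z|\le2Dk$. Define

$$X=\{p\in(a+K')\cap\mathbb Z^n\mid|p|\le r-3Dk\},\qquad X^+=X+\{0,u_1,\dots,u_\nu\},$$

$$Z_j=(X+S_j)\cup(X^++U_j).$$

Then $Z_j\subseteq K'\cap\mathbb N^n_{r_j}$.

Since $k=o(r)$, we have $2|a|+2Dk\le r-3Dk$ for large $r$. In particular, $a\in X$. Fix $e\in S_1$. For every exponent $\delta$ of $h'$, the point $a+(a+\delta-e)$ lies in $X$, so $2a+\delta\in Z_1$. Thus

$$x^{2a}h'\text{ is supported in }Z_1. \tag{5.3}$$

**Claim 1** *For large $r$, we have $Z_j\subseteq\Omega_j(r,k)$ for all $j$.*

*Proof of Claim 1:* We use induction on the iterations of a reduction. Assume that each $B_j$ contains $x^\alpha$ for all $\alpha\in Z_j$, and let $L$ be chosen in Step 1. Extend $L$ linearly to $\mathbb R[x^\pm]$, and put $\ell_j(g)=L(f_jg)$. Then $M_{Z_j}(\ell_j)$ has factor width at most $k$.

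Put $\varphi(p)=L(x^{2p}h)$. The definition of $h$ and (5.2) give

$$\varphi(p)=\sum_j\ell_j(x^{2p}\tau_j)\qquad(p\in X^+), \tag{5.4}$$

$$\varphi(p)=\sum_i\varphi(p+u_i)+\sum_j\ell_j(x^{2p}\sigma_j)\qquad(p\in X). \tag{5.5}$$

By $k$-positivity, every summand in (5.4) is nonnegative, and hence so is every summand in (5.5).

By Remark 2.3, $b$ lies in the kernel of the first form. By (5.3), $x^{2a}h'\in\operatorname{span}B_1$. Therefore

$$\varphi(a)=L(f_1\cdot b\cdot x^{2a}h')=0.$$

Every point of $X$ is reached from $a$ by adding generators $u_i$. The path stays in $X$ because $|\cdot|$ increases along it. Hence (5.5) shows that $\varphi=0$ on $X^+$, and all summands in (5.4) and (5.5) vanish.

The equality case of Definition 5.2 now gives $L(f_jx^{2\alpha})=0$ for all $\alpha\in Z_j$. These monomials lie in the kernel of the $j$th form, so Step 2 keeps them. $\square$

Finally, since $k=o(r)$,

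$$\#Z_j\ge\#X=\operatorname{vol}(K'\cap\Delta)\,r^n+o(r^n).$$

By Claim 1, the set in (ii) has at most $\operatorname{vol}((K\setminus K')\cap\Delta)\,r^n+o(r^n)$ elements. This volume can be made arbitrarily small by the choice of $K'$. $\square$

## 6. Concluding Remarks

For a nonzero representable target, we have determined the limiting proportion of monomials left by EEM. No reduction of sublinear width, in the sense of Definition 2.2, lowers it. These results concern the coefficient of $r^n$. They do not rule out substantial gains from stronger reductions at the small orders used in computation.

When $\kappa=0$, the order of growth of $G^*(r)$ can depend on $f$. For example, let $f_1=1$ and $f_2=y^2(1-x^2)$, so that $(0,1)\in W$. For $f=1$, (3.1) gives $G_2^*(r)=\emptyset$. For $f=y^2$, the identity

$$y^2=(x^{r-1}y)^2+f_2\,(1+x^2+\dots+x^{2r-4})$$

gives $\#G_2^*(r)\ge r-1$. We have not determined the order of growth in general, nor the size of the error term when $\kappa>0$.

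## A. A Proof of Theorem 3.2 (i)

Definition 2.1 makes sense for any list $A=(f_j)$ of nonzero Laurent polynomials. For a nonempty family $G$ and $w\in\mathbb R^n$, let $d$ be the maximum of $\deg_wf_j+2w\cdot\alpha$ over all $j$ and $\alpha\in G_j$. The *top layer* $H$ of $G$ is the subfamily of the elements attaining $d$.

**Lemma A.1** *If $\delta$ is exposed in $H$ for the list $\mathrm{in}_wA$, then $w\cdot\delta=d$, and $\delta$ is exposed in $G$ for the list $A$.*

*Proof:* For $\gamma\in F_j$ and $\alpha,\beta\in G_j$, we have $w\cdot(\gamma+\alpha+\beta)\le d$. Equality holds exactly when $\gamma$ is an exponent of $\mathrm{in}_wf_j$ and $\alpha,\beta\in H_j$. So $\delta$ has the same expressions in both settings. $\square$

**Lemma A.2** *If $A$ is rigid, then every nonempty family has an exposed exponent.*

*Proof:* We use induction on $\dim V(A)$. A generic normal $w_0$ of $V(A)$ satisfies $\mathrm{in}_{w_0}A=A$. By Lemma A.1, we may replace $G$ by its top layer for $w_0$. Then all points $\gamma+2\alpha$ with $\gamma\in F_j$ and $\alpha\in G_j$ lie in one coset of $\Lambda(A)$. Hence the members $f_j$ with $G_j\neq\emptyset$ belong to one part $A'$.

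If $V(A)=\{0\}$, all these points equal one point $\delta$, and each $G_j$ has at most one element. The signs in $A'$ agree, so $\delta$ is exposed.

Otherwise, take $w\notin V(A)^\perp$ such that $\mathrm{in}_wA'$ is rigid. By induction, the top layer for $w$ has an exposed exponent for $\mathrm{in}_wA'$. Lemma A.1 completes the proof. $\square$

*Proof of Theorem 3.2 (i):* Let $w\in W$, and assume that $G^*(r)$ is nonempty. By the two lemmas, $G^*(r)$ has an exposed exponent $\delta$ with $w\cdot\delta=d$. Since EEM has stopped, $\delta\in F$. This proves (3.1).

By continuity, (3.1) holds on the closure of $W$, which is a finite union of rational polyhedral cones. Let $w^1,\dots,w^t$ be nonzero integer generators of these cones. Then $K=\{u\in\mathbb R^n_+\mid w^i\cdot u\le0\ (\forall i)\}$. There is a constant $c\ge0$, independent of $r$, such that $w^i\cdot\alpha\le c$ on $G^*_j(r)$.

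Thus every point of $G_j^*(r)\setminus K$ lies on one of finitely many hyperplanes $w^i\cdot\alpha=s$, where $s$ is an integer with $1\le s\le c$. Each contains $O(r^{n-1})$ points of $\mathbb N^n_r$. If $K=\{0\}$, the polyhedron $\{u\in\mathbb R^n_+\mid w^i\cdot u\le c\ (\forall i)\}$ has trivial recession cone and is bounded. $\square$

## B. Some Results on Isotropic Lists and a Proof of Lemma 5.1

We call a list $(g_j)$ of nonzero Laurent polynomials *isotropic* if $\sum_j\sigma_jg_j=0$ for some $\sigma_j\in\mathcal P\cup\{0\}$, not all zero. A list with an isotropic sublist is isotropic.

Given such a relation and $v\in\mathbb R^n$, let $J$ be the set of indices maximizing $\deg_v(\sigma_jg_j)$. Taking the terms of top degree gives

$$\sum_{j\in J}\mathrm{in}_v\sigma_j\cdot\mathrm{in}_vg_j=0. \tag{B.1}$$

The following lemma is the local–global principle. The second half of its proof follows the gluing idea of [3].

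**Lemma B.1** *Let $V\ne\{0\}$ be a rational subspace containing the supports of all members of $A=(g_j)$. Assume that $\mathrm{in}_wA$ is isotropic for every nonzero $w\in V$. Then $\sum_js_jg_j=0$ for some $s_j$ that all belong to $\mathcal P$.*

*Proof:* Let $\Lambda=V\cap\mathbb Z^n$, and let $\mathbb S$ be the Euclidean unit sphere of $V$. A *solution* is a tuple $s$ of Laurent polynomials supported in $\Lambda$ with $\sum_js_jg_j=0$. It is *good at* $v\in\mathbb S$ if all $s_j$ are nonzero and all $\mathrm{in}_vs_j$ belong to $\mathcal P$.

We first construct a solution that is good at a given $w\in\mathbb S$. Start from an isotropy relation for $\mathrm{in}_wA$, and apply (B.1) with a generic normal of $V$. The remaining multipliers are supported in one coset of $\Lambda$. This coset contains an even point $2a$, because the multipliers belong to $\mathcal P$. Divide them by $x^{2a}$ and apply (B.1) with $w$. We obtain a nonempty set $J$, a number $d$, and multipliers $\sigma_j=\mathrm{in}_w\sigma_j\in\mathcal P$ supported in $\Lambda$, such that

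$$\deg_w(\sigma_jg_j)=d\quad(j\in J),\qquad\sum_{j\in J}\sigma_j\,\mathrm{in}_wg_j=0.$$

For $j\notin J$, let $\sigma_j=x^{2a_j}$, where $a_j\in\Lambda$ is chosen so that $\deg_w(\sigma_jg_j)<d$. This is possible because $w\ne0$ lies in the span of $\Lambda$. Then $e=\sum_j\sigma_jg_j$ satisfies $\deg_we<d$. Fix $i\in J$ and put

$$s_i=g_i^2\sigma_i-g_ie,\qquad s_j=g_i^2\sigma_j\quad(j\ne i).$$

This is a solution. Since $\deg_w(g_ie)<\deg_w(g_i^2\sigma_i)$, we have $\mathrm{in}_ws_j=(\mathrm{in}_wg_i)^2\sigma_j\in\mathcal P$ for every $j$.

We now glue these solutions. Goodness is an open condition, since $\mathrm{in}_vs_j=\mathrm{in}_v\mathrm{in}_ws_j$ for $v$ near $w$. By compactness and Lebesgue's number lemma, there are finitely many solutions and an $\varepsilon>0$ with the following property. For each $p\in\mathbb S$, one of them, denoted by $s^p$, is good at all $v\in\mathbb S$ with $\|v-p\|<\varepsilon$.

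Take a finite $\varepsilon/2$-net $\mathcal N\subseteq\mathbb S$. For large $N$, choose $a_p\in\Lambda$ with $\|a_p-Np\|=O(1)$, and form the solution

$$s=\sum_{p\in\mathcal N}x^{2a_p}s^p.$$

Uniformly in $v\in\mathbb S$, $p\in\mathcal N$ and $j$, the nonzero summands satisfy

$$\deg_v(x^{2a_p}s^p_j)=N(2-\|v-p\|^2)+O(1).$$

Some $p$ is within $\varepsilon/2$ of $v$. So, for large $N$, only points with $\|v-p\|<\varepsilon$ attain the maximal degree. Their initial forms belong to $\mathcal P$, and hence so does their sum, which is $\mathrm{in}_vs_j$.

Every vertex of the Newton polytope of $s_j$ is selected by some $v\in\mathbb S$. Therefore $s_j\in\mathcal P$. $\square$

**Lemma B.2** *A list that is not rigid is isotropic.*

*Proof:* We use induction on the dimension of $V=V(A)$. If $V=\{0\}$, the list contains $cx^\gamma$ and $-c'x^{\gamma+2a}$ with $c,c'>0$. The multipliers $c'x^{2a}$ and $c$ give a relation.

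If $V\ne\{0\}$, there is a part $A'=(g_j)$ such that $\mathrm{in}_wA'$ is not rigid for any nonzero $w\in V$. By induction, all these initial lists are isotropic. The support of $g_j$ lies in $\gamma+2a_j+\Lambda(A)$ for some $a_j\in\mathbb Z^n$ and a common $\gamma\in\mathbb Z^n$. Replacing $g_j$ by $x^{-\gamma-2a_j}g_j$ does not affect the isotropy of $A'$ or of its initial lists. Lemma B.1 now shows that $A'$, and hence $A$, is isotropic. $\square$

*Proof of Lemma 5.1:* Put $g=1-\sum_ix^{2u_i}$, and consider the list

$$\tilde A=(f_1,\dots,f_m,-gf_1,\dots,-gf_m).$$

Let $w\ne0$. If $w\notin W$, then $\mathrm{in}_w(f_1,\dots,f_m)$ is isotropic by Lemma B.2. If $w\in W$, then $w\cdot u_i<0$ for all $i$, because the $u_i$ are interior to $K$. In this case $\mathrm{in}_wg=1$, so $\mathrm{in}_w\tilde A$ contains both $\mathrm{in}_wf_1$ and $-\mathrm{in}_wf_1$.

Thus $\mathrm{in}_w\tilde A$ is isotropic in either case. Lemma B.1 with $V=\mathbb R^n$ gives the identity. $\square$

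## C. A Proof of Lemma 5.3

We use the following inequality of Nazarov [9, Theorem 1.4]. There is an absolute constant $c_0$ such that every trigonometric polynomial $\Phi(\theta)=\sum_lc_le^{\mathrm il\theta}$ with at most $k$ nonzero terms satisfies

$$\sum_l|c_l|\le\Big(\frac{c_0}{\operatorname{meas}E}\Big)^{k-1}\sup_{\theta\in E}|\Phi(\theta)| \tag{C.1}$$

for every measurable set $E\subseteq[0,2\pi]$ of positive measure.

In the next two lemmas, $\ell$ is a linear functional on $\mathbb R[t]$, and $y_i=\ell(t^{2i})$. The first lemma shows that small factor width forces these numbers to be strongly log-convex.

**Lemma C.1** *There is an absolute positive integer $C_0$ with the following property. If $s=C_0k$ and $M=(\ell(t^{i+j}))_{0\le i,j\le2s}$ has factor width at most $k$, then $y_s^2\le2^{-s}y_0y_{2s}$.*

*Proof:* Write $M=\sum_vvv^T$, where each $v$ has at most $k$ nonzero entries. Put

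$$\Phi_v(\theta)=\sum_{l=0}^{2s}v_l\binom{2s}{l}e^{\mathrm il\theta}.$$

For $\theta\in I=[\pi/3,2\pi/3]$ and real $t$,

$$|(1+e^{\mathrm i\theta}t)^{2s}|^2=(1+2t\cos\theta+t^2)^{2s}\le9^s(1+t^{4s}).$$

Nonnegative univariate polynomials are sums of squares, so $\ell$ preserves this inequality. This gives $\sum_v|\Phi_v(\theta)|^2\le9^s(y_0+y_{2s})$ on $I$.

Let $\mu_v$ be the mean of $|\Phi_v|^2$ over $I$. By Markov's inequality, $|\Phi_v|^2\le2\mu_v$ on a set of measure at least $\pi/6$. Hence (C.1) gives $\binom{2s}{s}^2v_s^2\le C_1^k\mu_v$ for an absolute constant $C_1$. Summing over $v$ and using $\binom{2s}s\ge4^s/(2s+1)$, we obtain

$$y_s\le C_1^k(2s+1)^2(9/16)^s(y_0+y_{2s}).$$

The substitution $t\mapsto\lambda t$ with $\lambda>0$ preserves the hypothesis. So we may replace $y_0+y_{2s}$ by

$$\inf_{\lambda>0}(\lambda^{-2s}y_0+\lambda^{2s}y_{2s})=2\sqrt{y_0y_{2s}}.$$

It follows that $y_s^2\le4C_1^{2k}(2s+1)^4(81/256)^sy_0y_{2s}$. Since $81/256<1/2$, a sufficiently large $C_0$ works for all $k\ge1$. $\square$

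**Lemma C.2** *For each $c\in\mathbb R$ there is a positive integer $C$ such that, for all $k\ge1$ and $N=Ck$, the polynomial*

$$p=(1+ct+t^2)(1+t^2+\dots+t^{2N-2})$$

*is $k$-positive on $\{0,\dots,N\}$.*

*Proof:* Choose an integer $b\ge1$ with $R:=2^b\ge36c^2$. Put $s=C_0k$, $T=2s(2b+1)$ and $N=5T$. Assume that $(\ell(t^{i+j}))_{0\le i,j\le N}$ has factor width at most $k$, and set

$$Y=\sum_{i=0}^Ny_i,\qquad Z=\sum_{i=0}^{N-1}\sqrt{y_iy_{i+1}}.$$

The $2\times2$ principal minors give $\ell(p)\ge Y-|c|Z$. It suffices to prove $Z\le3R^{-1/2}Y$, since then $\ell(p)\ge Y/2$, and $Y$ is the trace of the matrix.

The minors also give $y_i^2\le y_{i-1}y_{i+1}$ for $0<i<N$. If some $y_i$ vanishes, it follows that $y_1=\dots=y_{N-1}=0$, and $Z=0$.

Otherwise the ratios $q_i=y_{i+1}/y_i$ $(0\le i<N)$ are nondecreasing. Lemma C.1, applied to the rows and columns $i,\dots,i+2s$, gives $y_{i+2s}/y_{i+s}\ge2^sy_{i+s}/y_i$. Therefore

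$$q_{i+2s}\ge2q_i\qquad(i+2s<N).$$

Call $i$ *flat* if $R^{-1}\le q_i\le R$. The flat indices form an interval, which has at most $T$ elements by the last inequality.

A nonflat index satisfies $\sqrt{y_iy_{i+1}}\le R^{-1/2}(y_i+y_{i+1})$. So the nonflat indices contribute at most $2R^{-1/2}Y$ to $Z$.

There are at least $4T$ nonflat indices. Thus at least $2T$ ratios exceed $R$, or at least $2T$ ratios are below $R^{-1}$. For each flat $i$, multiplying ratios gives $y_N\ge R^{T}\max\{y_i,y_{i+1}\}$ in the first case. The same bound holds for $y_0$ in the second case. So the flat indices contribute at most $TR^{-T}Y\le R^{-1}Y$. $\square$

*Proof of Lemma 5.3:* The Newton polytope of $\sigma$ is $2Q$ for a lattice polytope $Q$. Put $\rho_0=(\sum_vx^{2v})^n$, where $v$ runs over the vertices of $Q$. Then $\rho_0\sigma\in\mathcal P$ has Newton polytope $2(n+1)Q$. Let $G=(n+1)Q\cap\mathbb Z^n$.

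We first show that every lattice point $\delta\in2(n+1)Q$ other than a vertex is a sum of two distinct points of $G$. This is a variant of the standard decomposition argument for dilated lattice polytopes. By Carathéodory's theorem, $\delta=\sum_{i=0}^n\lambda_iv_i$ with vertices $v_i$ of $Q$, $\lambda_i\ge0$ and $\sum_i\lambda_i=2n+2$. Separating the fractional parts of the $\lambda_i$, we write $\delta$ as the sum of a lattice point $z\in lQ$ and $2n+2-l$ vertices, where $l$ is an integer with $0\le l\le n$.

Let $\beta$ be the sum of $n+1$ of these vertices. Let $\alpha$ be the sum of $z$ and the other $n+1-l\ge1$ vertices. Then $\alpha,\beta\in G$. Suppose that $\alpha=\beta$. The vertices used are not all equal, for otherwise $\delta=2\beta$ would be a vertex. Exchanging two different vertices between the groups then gives $\alpha\ne\beta$.

Consequently, we can write

$$\rho_0\sigma=\sum_{\alpha\in G}d_\alpha x^{2\alpha}+\sum_{\{\alpha,\beta\}\subseteq G,\ \alpha\ne\beta}c_{\alpha\beta}x^{\alpha+\beta}\qquad\text{with all }d_\alpha>0.$$

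Indeed, take $d_\alpha$ to be the coefficient of $x^{2\alpha}$ when $\alpha$ is a vertex of $(n+1)Q$, and $d_\alpha=1$ otherwise. The remainder is supported on lattice points that are not vertices.

Put $\mu_\alpha=d_\alpha/\#G$. Then $\rho_0\sigma$ is the sum of the terms $\mu_\alpha x^{2\alpha}$ and the trinomials

$$\mu_\alpha x^{2\alpha}+c_{\alpha\beta}x^{\alpha+\beta}+\mu_\beta x^{2\beta}=\mu_\alpha x^{2\alpha}(1+ct+t^2),$$

where $t=\sqrt{\mu_\beta/\mu_\alpha}\,x^{\beta-\alpha}$ and $c=c_{\alpha\beta}/\sqrt{\mu_\alpha\mu_\beta}$. This decomposition does not depend on $k$.

Each term $\mu_\alpha x^{2\alpha}$ is $k$-positive on $\{\alpha\}$. For each trinomial, take $N=O(k)$ from Lemma C.2 and put $\rho_{\alpha\beta}=\sum_{i=0}^{N-1}t^{2i}$. Diagonal congruence preserves factor width. Hence the product of $\rho_{\alpha\beta}$ and the trinomial is $k$-positive on $\{\alpha+i(\beta-\alpha)\mid0\le i\le N\}$.

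Let $\rho=\rho_0\prod\rho_{\alpha\beta}$. Every factor is a nonzero, nonnegative combination of even monomials. By (5.1), $\rho\sigma$ is $k$-positive on a set of exponents of norm $O(k)$. The exponents of $\rho$ also have norm $O(k)$. $\square$
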